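# Asymptotically Minimax Privacy-Preserving Release of Top-Ranked SNPs and Their Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A genome-wide association study usually reports its $M$ most significant SNPs together with their test statistics. The $\epsilon$-differentially private algorithms of Yu et al. [1] spend half of the privacy budget on choosing the SNPs and half on perturbing the statistics. We determine how far their worst-case guarantees can be improved by any mechanism with the same input, namely $M'$ scores of sensitivity $s$. Count a released SNP as correct if its score is at most $\Gamma$ below the $M$th largest and is reported to within $\alpha$. As $M$, $M'/M$ and $\Gamma/s$ tend to infinity, the best worst-case expected fraction of correct SNPs is $\min\{1,\epsilon/\epsilon^*\}+o(1)$, where

$$\epsilon^*=M\ln\left(1+\frac{e^{2as}-1}{1-e^{-2a\alpha}}\right),\qquad a=\frac{\ln(M'/M)}{\Gamma}.$$

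The bound is attained with skewed noise that cancels part of the privacy loss of the selection. For $\epsilon=o(M)$ we also find the exact limiting trade-off between selection accuracy and mean squared error. In this limit the mean squared error of [1] can be divided by about 12.8 without changing $\epsilon$ or the selected SNPs, and no mechanism with the same selection guarantee does better. With $\alpha+s/2$ in place of $\alpha$, the lower bounds carry over to the Pearson $\chi^2$-statistic in sufficiently large studies, even if the controls are public.

## 1. Introduction

A genome-wide association study (GWAS) assigns a score, such as a $\chi^2$-statistic, to each of $M'$ single-nucleotide polymorphisms (SNPs). Its published summary says which $M$ SNPs scored highest and how large their scores were. Since Homer et al. [2] showed that aggregate genetic data can reveal who took part in a study, there has been interest in releasing this summary under differential privacy [3].

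Uhler et al. [4], adapting a method of Bhaskar et al. [5], did so in two steps. They select the SNPs with budget $\epsilon/2$, and then add fresh Laplace noise to the selected scores with the remaining $\epsilon/2$. Yu et al. [1] extended the method to unequal numbers of cases and controls. Building on Johnson and Shmatikov [6], they also gave a version that selects with the exponential mechanism [7].

Each step is now well studied on its own. Better selection mechanisms appear in [8–10], and lower bounds for selection, up to constant factors, in [11, 12]. For a set of scores fixed in advance, the $K$-norm mechanism of Hardt and Talwar [13], in the $\ell_\infty$ form of Steinke and Ullman [14], improves on Laplace noise. Less is known about the two steps together. Liu and Talwar [15] showed how to release the best of many private candidates with its noisy score, at a constant multiple of the cost of one candidate. The work closest to ours is that of Ding et al. [16]. They showed that the noisy gaps between the selected scores can be released at no extra cost, and used them to reduce the error of the second step by up to 66% for counting queries. To our knowledge, the optimal joint cost of the two steps has not been determined.

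In this paper we determine that cost for pure differential privacy, in the worst case over score vectors and in the limit described in the abstract. The answer is simplest when the budget per SNP is small. Selection with tolerance $\Gamma$ then costs $\epsilon_{\rm sel}=2Ms\ln(M'/M)/\Gamma$, and the $K$-norm mechanism reports $M$ given scores to within $\alpha$ at cost $\epsilon_{\rm val}=Ms/\alpha$. Composing them costs $\epsilon_{\rm sel}+\epsilon_{\rm val}$. We show that the budget that is necessary and sufficient for both tasks is

$$\epsilon^*\sim\frac{\epsilon_{\rm sel}}{1-\exp(-\epsilon_{\rm sel}/\epsilon_{\rm val})},\tag{1}$$

which lies strictly between the maximum and the sum of the two costs. In particular, the relative surcharge for releasing the statistics decays exponentially in $\epsilon_{\rm sel}/\epsilon_{\rm val}$.

Section 2 fixes the notation. Section 3 presents the lower bounds, which all follow from one inequality for geometrically distributed scores. Section 4 gives the matching mechanisms. One of them replaces only the last step of the algorithms in [1] and is valid for every $M$. Section 5 compares it with the earlier methods.

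## 2. Main Definitions and Notation

A study has $R$ cases and $S$ controls, with $N=R+S$. Two data sets are neighbors if they differ in the genotypes of one individual. The scores form a vector $q\in\mathbb R^{M'}$ whose $M$th largest entry is $q_{(M)}$, where $M<M'$. They have sensitivity $s$ if $\|q-q'\|_\infty\le s$ for all neighbors. A mechanism outputs a set $\mathcal S$ of $M$ SNPs and a value $v_j$ for each $j\in\mathcal S$.

**Definition 1.** A mechanism $\mathcal K$ is $\epsilon$-differentially private if $\Pr(\mathcal K(D)\in E)\le e^\epsilon\Pr(\mathcal K(D')\in E)$ for all neighbors $D,D'$ and all events $E$. An $\epsilon$-differentially private *score mechanism* takes any $q\in\mathbb R^{M'}$ as input and satisfies this inequality whenever $\|q-q'\|_\infty\le s$.

Both algorithms of [1] are score mechanisms, and we keep their numbering. *Algorithm 1 at rate $a$* adds Laplace noise of scale $1/a$ to all scores and selects the $M$ largest. *Algorithm 2 at rate $a$* samples $M$ SNPs successively, without replacement, with weights $e^{aq_j}$. In [1] the rate is $a=\epsilon/(4Ms)$, and the last step adds new Laplace noise of scale $2Ms/\epsilon$ to the true scores in $\mathcal S$.

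**Definition 2.** For $\Gamma\ge0$ and $\alpha\in(0,\infty]$, the utility of an output is

$$u_{\Gamma,\alpha}=\frac1M\,\#\{j\in\mathcal S:\ q_j\ge q_{(M)}-\Gamma,\ |v_j-q_j|\le\alpha\}.$$

The worst-case utility and the worst-case mean squared error of a mechanism are

$$U_{\Gamma,\alpha}=\inf \mathbb E\,u_{\Gamma,\alpha},\qquad \mathrm{MSE}=\sup \mathbb E\,\frac1M\sum_{j\in\mathcal S}(v_j-q_j)^2,$$

where the infimum and supremum run over all inputs.

In the absence of ties, $u_{0,\infty}$ is the utility used in [1], and $u_{\Gamma,\infty}$ agrees with it whenever $q_{(M)}-q_{(M+1)}>\Gamma$. A tolerance of this kind was already used in [5].

We write $L=\ln(M'/M)$. Asymptotic statements refer to arbitrary sequences of parameters with

$$M\to\infty,\qquad L\to\infty,\qquad \Gamma/s\to\infty.\tag{A}$$

Define

$$g(a,\alpha)=\ln\left(1+\frac{e^{2as}-1}{1-e^{-2a\alpha}}\right),\qquad \epsilon^*=Mg(L/\Gamma,\alpha),\qquad \epsilon_{\rm sel}=\frac{2MsL}{\Gamma},$$

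with $g(a,\infty)=2as$. If $sL/\Gamma\to0$ and $s/\alpha\to0$, a first-order expansion of $g$ gives (1).

**Lemma 2.1.** *The function $g$ is nonincreasing in $\alpha$, and $g\ge2as$ and $e^g-1\ge s/\alpha$. For $c\ge1$, both $g(ca,\alpha)$ and $g(a,\alpha/c)$ are at most $c\,g(a,\alpha)$.*

*Proof.* Put $y=e^{2as}-1\ge2as$ and $d=1-e^{-2a\alpha}\le\min\{1,2a\alpha\}$. The first three claims follow from $e^g-1=y/d$. The function $F(y)=(1+y)^c-1$ is convex and vanishes at 0, so

$$e^{g(ca,\alpha)}-1\le F(y)/d\le F(y/d)=e^{cg(a,\alpha)}-1.$$

Finally, $1-e^{-2a\alpha/c}\ge d/c$ by concavity, so $e^{g(a,\alpha/c)}-1\le cy/d\le F(y/d)$. □

## 3. Lower Bound Results

### 3.1. Lower Bounds for Score Mechanisms

Take $s=1$, fix an integer $m\ge1$, and let $\Lambda=\{0,\frac1m,\frac2m,\dots\}$. Consider a mechanism with inputs $x\in\Lambda^{M'}$, and let $f_x$ be its output densities with respect to a common measure $\nu$. The only consequence of differential privacy that we use is

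$$\int\max_{y\in\Lambda^{M'}:\ \|y-x\|_\infty\le1}f_y\,d\nu\le e^\epsilon\qquad\text{for every }x.\tag{2}$$

For $a>0$, let $\pi$ be the geometric distribution on $\Lambda$ with $\pi([x,\infty))=e^{-ax}$ for $x\in\Lambda$. Call a function $\varphi:\Lambda\to[-\frac12,\infty)$ *admissible* if

$$\sum_{t\in\Lambda\cap[x,y]}\varphi(t)\pi(t)\le(e^{2a}-1)e^{-ax}\qquad\text{for all }x\le y\text{ in }\Lambda.$$

**Lemma 3.1.** *Run a mechanism satisfying (2) on independent scores $X_1,\dots,X_{M'}\sim\pi$. Let $(\varphi_v)_{v\in\mathbb R}$ be a measurable family of admissible functions. Let $x_0>2$ be an integer, and put $b=(e^{2a}-1)/(e^{ax_0}-1)$. Then*

$$\mathbb E\,\frac1M\sum_{j\in\mathcal S}\mathbb I\{X_j\ge x_0\}\ln\bigl(1+\varphi_{v_j}(X_j)\bigr)\le\frac\epsilon M-\ln(1-b).$$

*Proof.* See Appendix A. □

The lemma is a weighted form of the volume arguments of Hardt and Talwar [13]. The geometric weights let a single inequality account for both the selection and the values. Taking $\varphi_v$ constant on a window around $v$ bounds the whole risk-utility curve.

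**Theorem 3.2.** *Under (A), for arbitrary $\epsilon>0$ and $\alpha\in(0,\infty]$, every $\epsilon$-differentially private score mechanism satisfies*

$$U_{\Gamma,\alpha}\le\min\{1,\epsilon/\epsilon^*\}+o(1).$$

*Proof.* See Appendix B. □

Taking $\varphi_v$ to be a truncated parabola bounds the mean squared error. For $0<\rho<1$, let

$$\psi(\rho)=\frac4{\rho^2}\left[1-\frac{(1-\rho)\ln^2(1-\rho)}{\rho^2}\right].$$

**Theorem 3.3.** *Assume (A), $\epsilon/M\to0$ and $\epsilon_{\rm sel}/\epsilon\to\rho\in(0,1)$. Every sequence of $\epsilon$-differentially private score mechanisms with $U_{\Gamma,\infty}\to1$ satisfies*

$$\mathrm{MSE}\ge\bigl(\psi(\rho)-o(1)\bigr)\left(\frac{Ms}\epsilon\right)^2.$$

*Proof.* See Appendix C. □

Neither theorem assumes that the mechanism works in two steps, that its noise is additive, or that its values are unbiased.

### 3.2. Lower Bounds for the Pearson $\chi^2$-Statistic

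A mechanism for $\chi^2$-statistics may look at more than the scores, and it need only be private on inputs that come from real data sets. We first recall the sensitivity result of [1]. Here $r_i$ and $s_i$ are the numbers of cases and controls with genotype $i\in\{0,1,2\}$.

**Theorem 3.4** (Yu et al. [1], Corollary 3.5)**.** *On $2\times3$ tables with positive margins, $r_0\ge r_2$ and $s_0\ge s_2$, the Pearson $\chi^2$-statistic has sensitivity*

$$s=\frac{N^2}{RS}\left(1-\frac1{\max\{R,S\}+1}\right).$$

**Theorem 3.5.** *Let the scores be Pearson $\chi^2$-statistics, with $s$ as above. Theorem 3.3, and Theorem 3.2 with $\epsilon^*$ replaced by $Mg(L/\Gamma,\alpha+s/2)$, hold for the following $\epsilon$-differentially private mechanisms:*

*(i) those that depend on the data only through the $M'$ genotype tables, provided that $(\Gamma/s)\ln M'=o(\min\{R,S\})$;*

*(ii) all mechanisms, provided that $\min\{R,S\}$ exceeds a finite threshold depending on $M'$, $\Gamma/s$ and $\epsilon$.*

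*Both statements remain true if the controls are public and only the cases are protected.*

*Proof.* See Appendix D. □

By Lemma 2.1, the shift by $s/2$ is negligible when $\alpha/s\to\infty$. Part (i) covers the Hamming distance scores of [6], which are computed from the tables. The threshold in (ii) is far beyond any real study. That part shows that access to individual genotypes cannot improve a guarantee which, like those of [1], holds for all sample sizes.

## 4. Privacy-Preserving Release with Tilted Noise

The probability of selecting $\mathcal S$ contains the factor $\exp(a\sum_{j\in\mathcal S}q_j)$. We put the factor $\exp(a\sum_jz_j)$ into the density of the noise $z=v-q_{\mathcal S}$. Their product depends only on the output, so it causes no privacy loss.

**Theorem 4.1.** *Let $c\ge0$, and let $h:[0,\infty)\to(0,\infty)$ be nonincreasing with $h(t)\le e^ch(t+s)$. Select $\mathcal S$ by Algorithm 1 or Algorithm 2 at rate $a$. Independently draw $z\in\mathbb R^M$ with density proportional to*

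$$\exp\Bigl(a\sum_jz_j\Bigr)\,h(\|z\|_\infty),\tag{3}$$

*assumed integrable. Releasing $\mathcal S$ and $v=q_{\mathcal S}+z$ is $(Mas+c)$-differentially private.*

*Proof.* Let $w(q)=\Pr(\mathcal S\mid q)\exp(-a\sum_{j\in\mathcal S}q_j)$. We claim that $w$ is nonincreasing in every coordinate. For Algorithm 2,

$$w(q)=\sum_{(j_1,\dots,j_M)}\ \prod_{i=1}^M\Bigl(\sum_{j\notin\{j_1,\dots,j_{i-1}\}}e^{aq_j}\Bigr)^{-1},$$

where the sum runs over the orderings of $\mathcal S$, and the claim is clear. For Algorithm 1,

$$w(q)=\mathbb E\prod_{j\in\mathcal S}e^{-aq_j}\bar F(T-q_j),$$

where $T$ is the largest noisy score outside $\mathcal S$ and $\bar F$ is the Laplace survival function. Each factor is nonincreasing in $T$. It is also nonincreasing in $q_j$, because the Laplace hazard rate is at most $a$.

In both algorithms the selection is unchanged by adding a constant to all scores. We combine monotonicity with this shift invariance, as in [8, 10]. If $\|q-q'\|_\infty\le s$, then

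$$w(q)\le w(q'-s\mathbf 1)=e^{Mas}w(q').$$

Up to a constant independent of $q$, the joint density of $(\mathcal S,v)$ is

$$w(q)\,\exp\Bigl(a\sum_{j\in\mathcal S}v_j\Bigr)\,h(\|v-q_{\mathcal S}\|_\infty).$$

Between $q$ and $q'$, its three factors change by ratios of at most $e^{Mas}$, $1$ and $e^c$. □

An exponential $h$ gives a tilted version of the $K$-norm noise of [13, 14], which can be sampled in $O(M)$ time.

**Algorithm 3** Release of $M$ SNPs and their statistics using *tilted noise*.

> **Input:** The scores $q$, their sensitivity $s$, the number $M$, the budget $\epsilon$, and a rate $0<a<\epsilon/(2Ms)$.
>
> **Output:** $M$ SNPs and their noisy statistics.
>
> 1. Select $\mathcal S$ by Algorithm 1 or Algorithm 2 at rate $a$.
> 2. Set $\beta=\epsilon/(2as)-M$. For $l=0,\dots,M$, draw independent exponential lengths $d_l$ with rates $a(\beta+l)$.
> 3. Lay $d_0,\dots,d_M$ end to end, from left to right, so that they form an interval centered at 0. Assign its $M$ interior break points to the SNPs in $\mathcal S$ in uniformly random order, and call them $z_j$.
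> 4. Release $v_j=q_j+z_j-\mathbb Ez_j$ for $j\in\mathcal S$.

**Corollary 4.2.** *Algorithm 3 is $\epsilon$-differentially private. Given $\mathcal S$, its values are unbiased and have variance*

$$\frac1{a^2}\left[\frac14\sum_{l=0}^M\frac1{(\beta+l)^2}+\frac1M\sum_{i=1}^M(\theta_i-\bar\theta)^2\right],\tag{4}$$

*where $\theta_i=\sum_{l=i}^M(\beta+l)^{-1}$ and $\bar\theta=\frac1M\sum_{i=1}^M\theta_i$. The constant in Step 4 is $\mathbb Ez_j=(\theta_0/2-\bar\theta)/a$.*

*Proof.* Let the interval be $[-\omega,\omega]$. Then $\sum_ld_l=2\omega$ and $\sum_ll\,d_l=\sum_j(\omega-z_j)$. Hence $(z,\omega)$ has density proportional to $\exp(a\sum_jz_j-a(2\beta+M)\omega)$ on $\{\|z\|_\infty\le\omega\}$. Integrating out $\omega$ gives (3) with $h(t)=e^{-a(2\beta+M)t}$. Theorem 4.1 applies with $c=a(2\beta+M)s=\epsilon-Mas$, and subtracting a constant does not affect privacy.

The $i$th break point is $\frac12(\sum_{l<i}d_l-\sum_{l\ge i}d_l)$. Its mean is $(\theta_0/2-\theta_i)/a$, and its variance is the first term of (4). The law of total variance completes the proof. □

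To attain Theorem 3.2 also when $\epsilon/M$ is not small, we take a step function for $h$, an idea from the staircase mechanism of Geng and Viswanath [17].

**Corollary 4.3.** *Let $r>0$ and $\Delta=\epsilon-Mg(a,r)>0$. Selection at rate $a$ can be followed by independent noise $z$ so that the whole release is $\epsilon$-differentially private and*

$$\mathbb E\max\{\|z\|_\infty-r,\,0\}\le\frac s{e^\Delta-1}.$$

*Proof.* Put $c=\epsilon-Mas$ and $p_i=e^{-ci}\sinh^M(a(r+si))$ for $i\ge0$. The identity

$$e^{as}\,\frac{\sinh(a(t+s))}{\sinh(at)}=e^{g(a,t)}$$

gives $p_{i+1}/p_i=e^{Mg(a,r+si)-\epsilon}\le e^{-\Delta}$. Draw $J$ with probabilities proportional to $p_i$. Then $\Pr(J\ge i)\le e^{-\Delta i}$, so $\mathbb EJ\le1/(e^\Delta-1)$.

Given $J$, draw the $z_j$ independently with density proportional to $e^{az}$ on $[-r-sJ,\,r+sJ]$. The density of $z$ is (3) with $h(t)=\sum_ie^{-ci}\,\mathbb I\{t\le r+si\}$, and this function satisfies the conditions of Theorem 4.1. □

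**Theorem 4.4.** *The bounds of Section 3.1 are attained.*

*(i) Under (A), for arbitrary $\epsilon>0$ and $\alpha\in(0,\infty]$, there are $\epsilon$-differentially private score mechanisms with $U_{\Gamma,\alpha}\ge\min\{1,\epsilon/\epsilon^*\}-o(1)$.*

*(ii) Under the assumptions of Theorem 3.3, run Algorithm 3 with Algorithm 2 as its first step and $a=(1+L^{-1/2})L/\Gamma$. Then $U_{\Gamma,\infty}\to1$ and $\mathrm{MSE}=(\psi(\rho)+o(1))(Ms/\epsilon)^2$.*

*Proof.* See Appendix E. □

## 5. Risk-Utility Comparison of the Release Mechanisms

### 5.1. Replacing the Last Step

With $a=\epsilon/(4Ms)$, Algorithm 3 selects SNPs exactly as in [1]. The selection utilities reported there for the Crohn's disease data therefore remain valid. Table 1 compares the errors of the released values. The second row uses $K$-norm noise with budget $\epsilon/2$, whose variance is $\frac43(M+1)(M+2)s^2/\epsilon^2$. The third row evaluates (4) at $\beta=M$.

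Table 1: Mean squared error in units of $(Ms/\epsilon)^2$, with the selection step of [1].

| Last step | $M=1$ | $3$ | $5$ | $10$ | $15$ | $M\to\infty$ |
|---|---|---|---|---|---|---|
| Laplace [1] | 8 | 8 | 8 | 8 | 8 | 8 |
| $K$-norm [13, 14] | 8 | 2.96 | 2.24 | 1.76 | 1.61 | 1.33 |
| Algorithm 3 | 5 | 1.51 | 1.10 | 0.84 | 0.77 | 0.63 |

For example, take the sensitivity $s=4.27$ of that data set, with $M=5$ and $\epsilon=10$. The standard deviation of each released $\chi^2$-statistic falls from 6.04 to 2.24.

### 5.2. The Limits of Improvement

In this subsection we assume (A) and $\epsilon=o(M)$. At the rate used in [1], Algorithm 2 has $U_{\Gamma,\infty}\to1$ for $\Gamma=(1+L^{-1/2})\,4MsL/\epsilon$, which corresponds to $\rho=1/2$. Theorems 3.3 and 4.4 give three sharp statements about score mechanisms.

- With the same budget and the same selection guarantee, the mean squared error can be divided by $8/\psi(1/2)=1/(2-4\ln^22)\approx12.8$, and by no more.
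- The same selection guarantee and the same mean squared error can be had with about 52.7% of the budget, and with no less. The exact fraction is $1/(2\rho)$, where $\rho\approx0.949$ solves $\rho^2\psi(\rho)=2$.
- Since $\psi(\rho)\to4$ as $\rho\to1$, the tolerance $\Gamma$ and the mean squared error can both be brought arbitrarily close to half their values in [1] at once. By Theorem 3.2, the tolerance cannot be reduced by a larger factor.

Table 2 shows that the advantage over splitting the budget is unbounded as the selection requirement becomes more demanding.

Table 2: Limiting mean squared error in units of $(Ms/\epsilon)^2$. The first two rows spend $\rho\epsilon$ on selection and $(1-\rho)\epsilon$ on the values.

| Method | Formula | $\rho=0.25$ | $0.5$ | $0.75$ | $0.9$ | $\rho\to1$ |
|---|---|---|---|---|---|---|
| Laplace | $2/(1-\rho)^2$ | 3.56 | 8 | 32 | 200 | $\infty$ |
| $K$-norm | $1/(3(1-\rho)^2)$ | 0.59 | 1.33 | 5.33 | 33.3 | $\infty$ |
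| Optimum | $\psi(\rho)$ | 0.44 | 0.63 | 1.04 | 1.71 | 4 |

## 6. Conclusions

We have found the asymptotically optimal worst-case risk-utility curve for releasing top-ranked SNPs with their scores under pure differential privacy. In this limit the exponential mechanism used by Yu et al. [1] is the right way to select. The loss in their algorithm comes from its last step and from accounting for the two steps separately, and tilted noise removes it at negligible computational cost.

The privacy guarantees and the variance formula (4) hold for every $M$, but we have proved optimality only asymptotically. The lower bounds for the $\chi^2$-statistic use tables close to those at which the sensitivity is attained. They do not exclude better performance on particular data sets, such as that observed in [1] for the method of [6].

# Appendices

### Appendix A. Proof of Lemma 3.1

*Proof.* All intervals in this proof are intervals of $\Lambda$. For a fixed $v$, define

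$$W_v(x)=\begin{cases}1+\varphi_v(x),&x\ge x_0,\\ 1-b,&x<x_0.\end{cases}$$

Since $x_0>2$, we have $b<1$ and $W_v>0$. The terms of $W_v-1$ below $x_0$ are negative. Admissibility therefore gives, for every finite or infinite interval $I$ with first point $x$,

$$\sum_I(W_v-1)\pi\le(e^{2a}-1)e^{-ax}.\tag{A.1}$$

If $x=0$, we have the stronger bound

$$\sum_I(W_v-1)\pi\le0.\tag{A.2}$$

This is clear when $x_0\notin I$. Otherwise the sum is at most $-b(1-e^{-ax_0})+(e^{2a}-1)e^{-ax_0}=0$.

For $A\subset\Lambda$, let $A^+=\{x\in\Lambda:[x,x+2]\cap A\ne\emptyset\}$, which contains $A$. We claim that

$$\sum_AW_v\pi\le\pi(A^+).\tag{A.3}$$

It suffices to show that $\sum_{A\cap I}W_v\pi\le\pi(I)$ for each maximal interval $I$ of $A^+$. If $I$ starts at 0, this follows from (A.2) and $W_v>0$.

Suppose that $I$ starts at $x>0$. Then $x-\frac1m\notin A^+$, so $A$ has no point in $[x,x+2)$. Since $x\in A^+$, it follows that $x+2\in A$ and $[x,x+2]\subset I$. Applying (A.1) to $I'=I\cap[x+2,\infty)$, which contains $A\cap I$, gives

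$$\sum_{A\cap I}W_v\pi\le\pi(I')+(e^{2a}-1)e^{-a(x+2)}=\pi(I')+\pi([x,x+2))=\pi(I).$$

This proves (A.3).

For $F:\Lambda\to[0,\infty)$, apply (A.3) to the level sets $\{F>t\}$ and integrate over $t$. We obtain

$$\sum_x\pi(x)W_v(x)F(x)\le\sum_x\pi(x)\max_{x\le y\le x+2}F(y).\tag{A.4}$$

Now fix an output $o=(\mathcal S,v)$. The coordinates of $X$ are independent and each weight involves only one of them. We may therefore apply (A.4) successively in the coordinates $j\in\mathcal S$, and then enlarge the maximum to the remaining coordinates:

$$\mathbb E_X\Bigl[f_X(o)\prod_{j\in\mathcal S}W_{v_j}(X_j)\Bigr]\le\mathbb E_X\max_{X\le y\le X+2\cdot\mathbf 1}f_y(o).$$

The maximum runs over the $\ell_\infty$-ball of radius 1 around $X+\mathbf 1$. Integrating over $o$ and using (2) at $X+\mathbf 1$ yields

$$\mathbb E\prod_{j\in\mathcal S}W_{v_j}(X_j)\le e^\epsilon,$$

where the expectation is now over both the input and the output. By Jensen's inequality, $\mathbb E\sum_{j\in\mathcal S}\ln W_{v_j}(X_j)\le\epsilon$. The terms with $X_j<x_0$ contribute at least $M\ln(1-b)$ in total, and the lemma follows. □

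### Appendix B. Proof of Theorem 3.2

*Proof.* Rescale so that $s=1$. We bound the utility of any mechanism satisfying (2), averaged over the random input $X$ of Lemma 3.1. Choose

$$\gamma=\min\{L,\Gamma\}^{-1/2},\qquad a=(1-3\gamma)L/\Gamma,\qquad x_0=\lceil\gamma\Gamma\rceil.$$

Under (A), $\gamma\to0$, while $\gamma L$, $\gamma\Gamma$ and $ax_0$ tend to infinity.

Eventually $x_0+\Gamma+1\le(1+2\gamma)\Gamma$. The number of $j$ with $X_j\ge x_0+\Gamma$ is then binomial with mean

$$\mu\ge M'e^{-a(1+2\gamma)\Gamma}\ge Me^{\gamma L}.$$

By Chebyshev's inequality,

$$\Pr\bigl(X_{(M)}-\Gamma<x_0\bigr)\le\frac\mu{(\mu-M)^2}=o(1).\tag{B.1}$$

Eventually $x_0\ge4$ as well, so $e^{2a}-1\le\min\{1,2a\}e^{ax_0/2}$. Thus $b=o(\min\{1,a\})$ and

$$-\ln(1-b)=o(a).\tag{B.2}$$

These error terms do not depend on $m$, $\alpha$ or $\epsilon$.

Let $\alpha'=\alpha+\frac1{2m}$ and

$$\varphi_v(x)=\frac{e^{2a}-1}{1-e^{-2a\alpha'}}\;\mathbb I\{|x-v|\le\alpha\}.$$

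Suppose that $t\ge x$ is the first lattice point of $[x,y]\cap[v-\alpha,v+\alpha]$. This set then has $\pi$-mass at most $e^{-at}(1-e^{-2a\alpha'})$, so $\varphi_v$ is admissible.

Let $p$ be the expected fraction of $j\in\mathcal S$ with $X_j\ge x_0$ and $|X_j-v_j|\le\alpha$. Lemma 3.1 and (B.2) give

$$p\,g(a,\alpha')\le\epsilon/M+o(a).$$

By (B.1), $\mathbb Eu_{\Gamma,\alpha}\le p+o(1)$. By Lemma 2.1, $g(a,\alpha')\ge2a$ and $g(a,\alpha')\ge(1-3\gamma)g(L/\Gamma,\alpha')$. Since the utility is at most 1,

$$\mathbb Eu_{\Gamma,\alpha}\le\min\left\{1,\ \frac\epsilon{Mg(L/\Gamma,\ \alpha+\frac1{2m})}\right\}+o(1).\tag{B.3}$$

A score mechanism satisfies (2) for every $m$, and its worst-case utility is at most this average. Letting $m\to\infty$ for each fixed choice of the other parameters proves the theorem. □

### Appendix C. Proof of Theorem 3.3

*Proof.* Take $s=1$ and $m=1$, with $a$ and $x_0$ as in Appendix B. Then $a\to0$ and $\epsilon/M=2a/\rho+o(a)$.

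We first record a convexity property. Let $T$ be a standard exponential variable conditioned on $T<t$, and put $k=1/(1-e^{-t})$. Then

$$\operatorname{Var}T=H(k):=1-k(k-1)\ln^2\frac k{k-1}\le1.$$

With $y=t/2$ we have $2k-1=\coth y$ and $k(k-1)=1/(4\sinh^2y)$. Differentiating twice gives

$$H''(k)=8\bigl(y\sinh2y-\sinh^2y-y^2\bigr)=8\sum_{i\ge2}\frac{(2i-1)2^{2i-1}y^{2i}}{(2i)!}>0.$$

Also $H(k)\to0$ as $k\to\infty$. Hence $\lambda=-H'(1/\rho)$ is positive, and

$$H(k)\ge H(1/\rho)-\lambda(k-1/\rho)\qquad\text{for all }k>1.\tag{C.1}$$

Fix $B>0$ and let $\ell(z)=\min\{z^2,B^2\}$. Consider an interval $I=\{x,\dots,x+n-1\}$ and take $t=an$ above, so that $\pi(I)=e^{-ax}/k$. Given $X_1\in I$, the variable $a(X_1-x)$ has the law of $a\lfloor T/a\rfloor$.

Put $\tilde T=\min\{a\lfloor T/a\rfloor,B\}$. Then $|T-\tilde T|\le a+\max\{T-B,0\}$. As $T$ is stochastically smaller than a standard exponential variable, $\|T-\tilde T\|_2\le a+\sqrt2e^{-B/2}$. Therefore

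$$\operatorname{Var}\tilde T\ge H(k)-\zeta,\qquad\text{where }\zeta=2a+3e^{-B/2}.$$

Projecting two numbers onto $[0,B]$ does not increase their distance and leaves them at most $B$ apart. Applying this to $a(X_1-x)$ and $a(v-x)$ shows that, for every $v$,

$$\mathbb E\bigl[\ell(a(X_1-v))\mid X_1\in I\bigr]\ge\operatorname{Var}\tilde T\ge H(k)-\zeta.\tag{C.2}$$

Now define

$$\varphi_v(x)=(e^{2a}-1)\left[\frac1\rho+\frac{H(1/\rho)-\zeta-\ell(a(x-v))}\lambda\right].$$

By (C.1) and (C.2), the conditional mean of $\varphi_v$ on $I$ is at most $(e^{2a}-1)k$. Multiplying by $\pi(I)$ gives the admissibility inequality. Moreover $\varphi_v=O(a)$ uniformly, so eventually $\varphi_v\ge-\frac12$, and $\ln(1+\varphi_v)=\varphi_v+O(a^2)$.

By (B.1) and $U_{\Gamma,\infty}\to1$, the expected fraction of $j\in\mathcal S$ with $X_j<x_0$ tends to 0. Dropping the indicator in Lemma 3.1 therefore changes its left side by $o(a)$. Write $\bar\ell=\mathbb E\frac1M\sum_{j\in\mathcal S}\ell(a(X_j-v_j))$. Using (B.2), we get

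$$2a\left[\frac1\rho+\frac{H(1/\rho)-\zeta-\bar\ell}\lambda\right]\le\frac{2a}\rho+o(a),$$

that is,

$$\bar\ell\ge H(1/\rho)-3e^{-B/2}-o(1).\tag{C.3}$$

Finally, $a^2\,\mathrm{MSE}\ge\bar\ell$, $a\sim\rho\epsilon/(2M)$ and $\psi(\rho)=4H(1/\rho)/\rho^2$. Since $B$ is arbitrary, the theorem follows. □

### Appendix D. Proof of Theorem 3.5

*Proof.* Let $K=\lceil(\Gamma/s)\ln M'\rceil$. At every SNP we use the controls $(s_0,s_1,s_2)=(0,S,0)$ and the cases $(R-1-r_1,\,r_1,\,1)$, with $r_1\le R-2$. These tables satisfy the conditions of Theorem 3.4, and the controls never change. Their statistic is

$$Y=\frac{N^2}{RS}\cdot\frac{S^2}{S+r_1}-\frac{NS}R.$$

We encode $x\in\{0,\dots,K\}$ by $r_1=r^*+K-x$, where the offset $r^*\ge0$ is chosen below. The resulting statistic $Y(x)$ satisfies

$$Y(x+1)-Y(x)\ge\sigma:=s\left(\frac S{S+r^*+K}\right)^2.$$

In both parts we will have $\sigma=(1-o(1))s$.

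Given a mechanism for data sets, we build one with inputs in $\{0,1,2,\dots\}^{M'}$. It replaces each input $x_j$ by $\min\{x_j,K\}$ and runs the given mechanism on a data set with the corresponding tables. It then maps each released value back through the inverse of the piecewise linear interpolation of $Y$, extended by constants.

This inverse is $(1/\sigma)$-Lipschitz. Suppose that no input exceeds $K$. An error $z$ in a value then becomes an error of at most $|z|/\sigma$, and a SNP counted by $u_{\Gamma,\alpha}$ is counted by $u_{\Gamma/\sigma,\,\alpha/\sigma}$ on the new scale.

Use the random input of Appendix B with $m=1$ and tolerance $\Gamma/\sigma$. Some input exceeds $K$ with probability at most $M'e^{-aK}=o(1)$, because $aK\ge(1-o(1))L\ln M'$. The utility and the truncated loss $\ell$ are bounded, so this event changes their means by $o(1)$. The claimed bounds thus follow from (B.3), Lemma 2.1 and (C.3), once we verify (2) with budget $(1+o(1))\epsilon$.

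(i) Take $r^*=0$. The assumption on $R$ and $S$ gives $K\le R-2$ eventually, and $\sigma/s\to1$. If $\|x-x'\|_\infty\le1$, the two lists of tables come from neighboring data sets. Indeed, let the first case change from genotype 1 to 0 where $x'_j=x_j+1$, from 0 to 1 where $x'_j=x_j-1$, and keep genotype 0 elsewhere. The other cases can be filled in separately for each SNP. Since the mechanism sees only the tables, $f_{x'}\le e^\epsilon f_x$ almost everywhere, and (2) holds.

(ii) We average over data sets with the same tables. A related averaging argument for linear queries is due to Bhaskara et al. [18]. A *block* is a $K\times M'$ array of genotypes 0 and 1. Its *class* is the vector in $\{0,\dots,K\}^{M'}$ that counts the zeros in each column. There are $Q=2^{KM'}$ blocks.

Fix a large integer $n$. To encode $x$, take a uniformly random multiset of $n+1$ blocks of class $x$. Independently, take a uniformly random multiset of $n$ blocks of each other class. The rows of all these blocks are cases. Add one case with genotype 2 everywhere, fill up to $R$ cases with genotype 0 everywhere, and order the cases uniformly at random. The tables are as above, with $r^*=nK(K+1)^{M'}/2$.

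If $\|x-x'\|_\infty\le1$, there are blocks $A$ and $A'$ of classes $x$ and $x'$ that differ in at most one row. Suppose that class $x$ contains $Q_x$ blocks. Its random $(n+1)$-multiset contains $A$ with probability

$$\binom{n+Q_x-1}{n}\Big/\binom{n+Q_x}{n+1}=\frac{n+1}{n+Q_x}\ge1-\frac Qn.$$

Given this event, removing one copy of $A$ leaves a uniform $n$-multiset.

Hence the encoding of $x$ is within total variation distance $Q/n$ of the data set formed from $A$ and a uniform $n$-multiset of every class. The same holds for $x'$ and $A'$, and these two auxiliary data sets can be coupled as neighbors. Differential privacy gives

$$\int\max\{f_{x'}-e^\epsilon f_x,\,0\}\,d\nu\le(1+e^\epsilon)\,Q/n.$$

There are at most $3^{M'}$ choices of $x'$, so the integral in (2) is at most $e^\epsilon(1+2\cdot3^{M'}Q/n)$. Choose $n$ so that this is at most $e^{(1+1/M')\epsilon}$. It remains to require $R\ge K(n(K+1)^{M'}+1)+2$ and $S\ge M'(r^*+K)$. The first condition makes room for the blocks, and the second gives $\sigma/s\to1$. □

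### Appendix E. Proof of Theorem 4.4

*Proof.* We first bound the selection error of Algorithm 2. Let $\eta=e^{L-a\Gamma}$ and suppose that $\eta\to0$. In round $i\le M$, at least $M-i+1$ SNPs with score at least $q_{(M)}$ remain. A SNP with score below $q_{(M)}-\Gamma$ is therefore drawn with probability at most $M\eta/(M-i+1)$. Uniformly in $q$, the expected number of such draws is at most

$$M\int_0^1\min\{1,\eta/x\}\,dx=M\eta\bigl(1+\ln(1/\eta)\bigr)=o(M).\tag{E.1}$$

(i) Suppose first that $\alpha<\infty$. Put

$$\gamma=\max\{L^{-1/2},M^{-1/4}\},\qquad a=(1+\gamma)L/\Gamma,\qquad r=\alpha/(1+\gamma).$$

Then $\eta=e^{-\gamma L}\to0$, and Lemma 2.1 gives $Mg(a,r)\le(1+\gamma)^2\epsilon^*$. Let $\tau=\min\{1,\epsilon/\epsilon^*\}$ and

$$M_1=\left\lfloor\frac{\tau M}{(1+\gamma)^2}-\sqrt M\right\rfloor.$$

If $M_1<1$, then $\tau=O(M^{-1/2})$ and there is nothing to prove. Otherwise

$$\Delta:=\epsilon-M_1g(a,r)\ge\sqrt M\,g(a,r)>0.$$

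Release $M_1$ SNPs by Algorithm 2 with the noise of Corollary 4.3. Complete the output with the first $M-M_1$ unselected SNPs, each with value 0. This is post-processing, so the release is $\epsilon$-differentially private.

By Lemma 2.1,

$$e^\Delta-1\ge\sqrt M\,(e^{g(a,r)}-1)\ge\sqrt M\,s/r.$$

Since $\alpha-r=\gamma r$, Corollary 4.3 and Markov's inequality give

$$\Pr(\|z\|_\infty>\alpha)\le\frac s{\gamma r(e^\Delta-1)}\le\frac1{\gamma\sqrt M}\le M^{-1/4}.$$

Together with (E.1), this shows that $U_{\Gamma,\alpha}\ge M_1/M-o(1)=\tau-o(1)$.

If $\alpha=\infty$, use the same $a$ and $M_1$ and set all values to 0. The selection alone costs $2M_1as=M_1g(a,\infty)\le\epsilon$, because each round of the exponential mechanism is $2as$-differentially private [7]. The utility bound again follows from (E.1).

(ii) Here $\eta=e^{-\sqrt L}$, so (E.1) gives $U_{\Gamma,\infty}\to1$. Also $a\sim\rho\epsilon/(2Ms)$ and $\beta/M\to1/\rho-1>0$, so the rate is eventually allowed in Algorithm 3.

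The first sum in (4) is $O(1/M)$. Uniformly in $i$,

$$\theta_i=-\ln\frac{\beta+i}{\beta+M}+O(1/M).$$

For $i$ uniform on $\{1,\dots,M\}$, the ratio $(\beta+i)/(\beta+M)$ stays bounded away from 0 and converges in law to the uniform distribution on $[1-\rho,1]$. The negative logarithm of that limit is a standard exponential variable conditioned to be less than $-\ln(1-\rho)$. Its variance is $H(1/\rho)$, with $H$ as in Appendix C. Hence

$$\mathrm{MSE}=\frac{H(1/\rho)+o(1)}{a^2}=\bigl(\psi(\rho)+o(1)\bigr)\left(\frac{Ms}\epsilon\right)^2.\qquad\square$$

## References

[1] F. Yu, S. E. Fienberg, A. Slavković, C. Uhler, Scalable privacy-preserving data sharing methodology for genome-wide association studies, arXiv:1401.5193 (2014).

[2] N. Homer et al., Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays, PLoS Genetics 4 (2008) e1000167.

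[3] C. Dwork, F. McSherry, K. Nissim, A. Smith, Calibrating noise to sensitivity in private data analysis, TCC (2006).

[4] C. Uhler, A. Slavković, S. E. Fienberg, Privacy-preserving data sharing for genome-wide association studies, Journal of Privacy and Confidentiality 5 (2013) 137–166.

[5] R. Bhaskar, S. Laxman, A. Smith, A. Thakurta, Discovering frequent patterns in sensitive data, KDD (2010).

[6] A. Johnson, V. Shmatikov, Privacy-preserving data exploration in genome-wide association studies, KDD (2013).

[7] F. McSherry, K. Talwar, Mechanism design via differential privacy, FOCS (2007).

[8] R. McKenna, D. Sheldon, Permute-and-flip: A new mechanism for differentially private selection, arXiv:2010.12603 (2020).

[9] J. Gillenwater, M. Joseph, A. Muñoz Medina, M. Ribero, A joint exponential mechanism for differentially private top-$k$, arXiv:2201.12333 (2022).

[10] M. Shekelyan, G. Loukides, Differentially private top-$k$ selection via canonical Lipschitz mechanism, arXiv:2201.13376 (2022).

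[11] M. Bafna, J. Ullman, The price of selection in differential privacy, COLT (2017).

[12] T. Steinke, J. Ullman, Tight lower bounds for differentially private selection, FOCS (2017).

[13] M. Hardt, K. Talwar, On the geometry of differential privacy, STOC (2010).

[14] T. Steinke, J. Ullman, Between pure and approximate differential privacy, Journal of Privacy and Confidentiality 7 (2016).

[15] J. Liu, K. Talwar, Private selection from private candidates, STOC (2019).

[16] Z. Ding, Y. Wang, Y. Xiao, G. Wang, D. Zhang, D. Kifer, Free gap estimates from the exponential mechanism, sparse vector, noisy max and related algorithms, arXiv:2012.01592 (2020).

[17] Q. Geng, P. Viswanath, The optimal noise-adding mechanism in differential privacy, IEEE Transactions on Information Theory 62 (2016).

[18] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar, Unconditional differentially private mechanisms for linear queries, STOC (2012).
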